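\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dsi}{d_{\textsf{SI}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Channel Code Design with Causal Side Information\\
and Memory at the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Code design at high SNR is studied for the AWGN channel with finite input
and interference alphabets, where the encoder learns the interference
causally. For binary input, Farmanbar, Oveis Gharan and Khandani proved
that among encoders that use only the current interference symbol, it is
optimal to use a binary code over two symbols of Shannon's
\emph{associated} channel at the maximum distance $d$. Here all causal
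encoders are admitted. With the two inputs one unit apart, it is shown
that their reduction remains optimal if and only if $d=1$. For small $d$,
encoders with memory approach the Singleton bound, which binary codes
cannot do: the best asymptotic rate at length $n$ and squared distance
$\delta nd^2$, $0<\delta<1$, always lies between
$1-\delta-7d^{2/3}-360d^2$ and $1-\delta$. For the interference alphabet
$\{0,1/q,\ldots,1\}$ and fixed $\delta$, the gap to $1-\delta$ has order
exactly $1/q$. For the same alphabet, the best squared distance for $k$
bits is exactly $(n-k)d^2$ if $2\le k\le n-2$ and $q\ge6\cdot2^k\sqrt n$.
Finally, for each input size $M\ge3$ and each number of interference
levels, a channel is given in which no symbol of the \emph{associated}
channel can be discarded without reducing some pairwise distance.
\end{abstract}

\section{Introduction}
Interference that is known to the transmitter arises in information
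embedding \cite{CW} and in multi-antenna broadcasting \cite{CS}. If the
whole interference sequence is known in advance, it costs nothing in the
capacity of the power-constrained additive white Gaussian noise (AWGN)
channel \cite{Costa,ESZ}. If it is revealed one symbol at a time, the
problem is known as ``dirty tape coding.''

The usual tool for the causal problem is due to Shannon \cite{Sh58}, who
proved that capacity is attained by encoders that ignore the past states.
We call these encoders \emph{memoryless}. With $M$ inputs and $Q$ states,
they amount to codes for an \emph{associated} channel with $M^Q$ input
symbols. Farmanbar and Khandani \cite{FK} showed that $MQ-Q+1$ of these
symbols are enough for capacity. Bracher and Lapidoth \cite{BL} showed
that the \emph{associated} channel also gives the zero-error feedback
capacity. For modulo-additive channels, Erez and Zamir \cite{EZ} found
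that symbolwise noise prediction gives the best error exponent at high
rates, though not necessarily at low rates. In multiple-access channels,
past states can even enlarge the capacity region \cite{LS}.

The work closest to ours is that of Farmanbar, Oveis Gharan and Khandani
\cite{FOK}, who identified the distance that controls the error
probability of memoryless encoders at high SNR. Their main theorem says
that for $M=2$, any code for the \emph{associated} channel can be
rewritten over two symbols at the maximum distance $d$ without decreasing
any pairwise distance. The best such codes are therefore the best binary
codes in the Hamming metric. They also gave an example with $M=4$ in
which four symbols are not enough. We know of no later improvement of
these results.

In this paper, we compare against all causal encoders. Let the two inputs
be one unit apart. We show that the theorem of \cite{FOK} extends to this
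larger class when $d=1$, and that in every other case memory gives a
strictly larger minimum distance for suitable code parameters. We then
determine the optimal tradeoff between rate and distance to within
$O(d^{2/3})$. It is the Singleton line, although the input is binary. As
$d\to0$, the gain over the best codes allowed by \cite{FOK} is at least
$3$ dB at every fixed rate between $0$ and $1$. For equally spaced
interference levels that span the input interval, we find the order of the
remaining gap and, when the levels are sufficiently fine, the exact
optimal distance at finite length. We also show that for $M\ge3$ all
$M^Q$ symbols may be needed to preserve the pairwise distances.

Several of our tools are borrowed. The symbols we use are those of modulo
precoding \cite{Tom,CW,ESZ}. Shrinking a list of messages and then
resolving it is a standard plan in coding with feedback \cite{Sh56,GGZ},
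where the Plotkin bound is known to be beatable \cite{Ber}. Our explicit
recursion resembles the Schalkwijk--Kailath scheme and its modulo version
\cite{SK,BS}, and the labels in lemma \ref{pairing} are those of Linial's
color reduction \cite{Lin}. The converses adapt the arguments of
Singleton, Plotkin and Elias \cite{MS}. Our channel, however, has no
feedback. The encoder knows only its own noise-free output, so the main
task is to make two messages with nearby outputs act consistently.

The paper proceeds as follows. Sections \ref{SI} and \ref{model} define
the encoders and the channel, and section \ref{crit} extends the design
criterion to encoders with memory. Section \ref{binary} contains the main
results, which are for binary input. Section \ref{Mary} treats larger
input alphabets, section \ref{general} treats non-additive states, and
section \ref{concl} concludes. Two longer proofs are in the appendices.

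\section{Encoders with Causal Side Information}\label{SI}
Let $\cX$ and $\cS$ be finite input and state alphabets of sizes $M$ and
$Q$. A \emph{causal code} of length $n$ with $K$ messages sends
\[
x_i=f_i(w,s_1,\ldots,s_i),\qquad 1\le i\le n,
\]
where $w\in\{0,\ldots,K-1\}$ is the message and $s_i$ is the state at time
$i$. Let $\cT$ be the set of functions from $\cS$ to $\cX$. This is the
input alphabet of the \emph{associated} channel, and we call its elements
\emph{symbols}.

Once $w$ and $s_1,\ldots,s_{i-1}$ are fixed, $f_i$ is a symbol. A causal
encoder thus selects a symbol at each time and applies it to the current
state. The code is memoryless if the selection depends only on $w$ and
$i$.

\section{The Channel Model}\label{model}
As in \cite{FOK}, the alphabets are subsets of $\mathbb R$ and
\[
Y=X+S+N.
\]
The interference $S$ is i.i.d., and each element of $\cS$ has probability
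at least $p_{\min}>0$. The noise $N$ is independent white Gaussian noise
of variance $\sigma^2$. The receiver does not know the interference. For
$t,r\in\cT$, put
\[
\cA(t)=\{t(s)+s:s\in\cS\},\qquad
\dsi(t,r)=\min_{y\in\cA(t),\,y'\in\cA(r)}|y-y'|.
\]
Let $d$ be the maximum of $\dsi$, and let $u_1,u_2$ attain it. No power
constraint is imposed. With antipodal binary inputs all codes use the same
power, so none of the gains below comes from extra power.

\section{The Code Design Criterion}\label{crit}
A \emph{path} of the message $w$ is a noise-free output
$(x_1+s_1,\ldots,x_n+s_n)$ that $w$ produces under some interference
sequence. The distance between two messages is the least Euclidean
distance between a path of one and a path of the other. For memoryless
codewords $t_1^n$ and $r_1^n$ its square is $\sum_i\dsi^2(t_i,r_i)$, the
measure used in \cite{FOK}.

\begin{lemma}\label{exponent}
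For a fixed causal code with equiprobable messages and minimum squared
distance $D$, the least error probability $P_e$ satisfies
$\lim_{\sigma\to0}(-8\sigma^2\ln P_e)=D$.
\end{lemma}
\begin{IEEEproof}
Let $\epsilon=\Phi(-\sqrt D/2\sigma)$, where $\Phi$ is the standard normal
distribution function. Decoding to the nearest path gives
$P_e\le KQ^n\epsilon$. Conversely, take two paths of different messages at
squared distance $D$. Each occurs with its message with probability at
least $p_{\min}^n/K$. For any decoder, their two conditional error
probabilities sum to at least $2\epsilon$. Hence
$P_e\ge2\epsilon p_{\min}^n/K$, and the limit follows.
\end{IEEEproof}

We write $D(n,K)$ for the largest minimum squared distance of a causal
code, and $D_0(n,K)$ for that of a memoryless code. The following
\emph{extension rule} is used in all the converses. A partial path whose
next symbol is $t$ can be continued by any point of $\cA(t)$, and paths of
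different messages need not share an interference sequence. Therefore
partial paths of two messages can always be continued so that their
squared distance grows by at most $d^2$ per channel use.

\section{The Binary Channel}\label{binary}
Let $M=2$. After a shift and a scaling, $\cX=\{0,1\}$. We use three
results of \cite{FOK}.
\begin{itemize}
\item We have $0<d\le1$ (lemma 1 and inequality (14) there).
\item Every memoryless code can be replaced by one over $\{u_1,u_2\}$
without decreasing any pairwise distance (theorem 1 there). In particular,
$D_0(n,K)/d^2$ is the best minimum Hamming distance of a binary code with
length $n$ and $K$ words.
\item We have $d=1$ if and only if distinct elements of $\cS$ differ by at
least $1$ (theorem 2 there).
\end{itemize}
We first determine when the second statement extends to all causal codes.

\begin{theorem}\label{iff}
If $d=1$, every causal code can be replaced by a memoryless code over
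$\{u_1,u_2\}$ without decreasing any pairwise distance. If $d<1$, there
are $K$ and $\eta>0$ such that
\[
D(n,K)\ge D_0(n,K)+\eta n\qquad\mbox{for all large } n.
\]
\end{theorem}
\begin{IEEEproof}
Let $d=1$. Fix one interference sequence, and let $c_w\in\{0,1\}^n$ be the
input that $w$ then produces. The squared distance between $w$ and $w'$ is
at most the Hamming distance between $c_w$ and $c_{w'}$. Writing $u_1$ for
$0$ and $u_2$ for $1$ gives a memoryless code with exactly these squared
distances. The case $d<1$ is proved in appendix \ref{appA}.
\end{IEEEproof}

\subsection{An Explicit Encoder}
When $d$ is small, a large gain is obtained by an encoder that stores one
real number. Let $1\le j\le n$ and $K=2^j+1$. Put $L_i=2^{j-i}+1$ for
$0\le i\le j$, so that $L_0=K$ and $L_{i-1}=2L_i-1$. The encoder starts
from $a_0=w$. At time $i\le j$, it chooses $x_i\in\{0,1\}$ and $a_i$ so
that
\begin{equation}\label{rec}
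a_i\equiv a_{i-1}-\tfrac12L_{i-1}(x_i+s_i)\pmod{L_{i-1}},\qquad
-\tfrac14L_{i-1}\le a_i<\tfrac14L_{i-1}.
\end{equation}
There is exactly one such choice, because changing $x_i$ moves the residue
by half a period. In the last $n-j$ uses, the encoder repeats $u_1$ if
$a_j\ge0$ and $u_2$ otherwise.

\begin{theorem}\label{finite}
Consider any binary channel, and let $1\le j\le n$. If $K>2^j$, then
\begin{equation}\label{singleton}
D(n,K)\le(n-j)d^2.
\end{equation}
For $K=2^j+1$, the encoder above has minimum squared distance at least
$\min\{(n-j)d^2,\,1/(8K^2)\}$. It is thus optimal among all causal codes
whenever $8K^2(n-j)d^2\le1$.
\end{theorem}
\begin{IEEEproof}
Fix the first $j$ interference symbols. If $K>2^j$, two messages produce
the same first $j$ inputs, and the extension rule gives (\ref{singleton}).

Now let $y,y'$ be paths of messages $w\ne w'$ under the encoder above,
with stored values $a_i,a_i'$. Suppose that $\|y-y'\|^2<1/(8K^2)$. Since
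$L_i\le\frac23L_{i-1}$, we have $\sum_{i=1}^jL_{i-1}^2<2K^2$. By the
Cauchy--Schwarz inequality, the numbers
\[
\epsilon_i=-\tfrac12\sum_{l=1}^iL_{l-1}(y_l-y_l'),\qquad 0\le i\le j,
\]
satisfy $|\epsilon_i|<1/4$. By (\ref{rec}), $a_i-a_i'=m_i+\epsilon_i$ for
integers $m_i$ with $m_0=w-w'$ and $m_i\equiv m_{i-1}\pmod{L_{i-1}}$.

We claim that $L_i$ does not divide $m_i$. This holds for $i=0$. If it
holds for $i-1$, then $m_i\ne0$, while
$|m_i|<\frac12L_{i-1}+\frac14<L_i$. So it holds for $i$.

In particular $m_j\neq0$, and $|a_j-a_j'|>3/4$. As $L_{j-1}=3$, both $a_j$
and $a_j'$ lie in $[-3/4,3/4)$. Hence exactly one of them is negative.
One path then uses $u_1$ and the other $u_2$ in each of the last $n-j$
uses, so $\|y-y'\|^2\ge(n-j)d^2$.
\end{IEEEproof}

For other values of $K$ and small $d$, theorem \ref{finite} leaves a gap
of $d^2$. We close it for the \emph{uniform channel}, defined by
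\[
\cS=\{0,1/q,2/q,\ldots,1\}.
\]
The probabilities of the levels remain arbitrary. Up to normalization, the
two examples simulated in \cite{FOK} are the cases $q=1$ and $q=2$.

Suppose that $\dsi(t,t')>0$ on this channel. Then $t'=1-t$. Also $t$ is
not constant, since both constant symbols can produce the output $1$.
Choose $s$ with $t(s)\ne t(s+1/q)$. Then, for both $x=0$ and $x=1$,
\begin{equation}\label{boundary}
\mbox{one of $x+s$ and $x+s+1/q$ is in $\cA(t)$ and the other is in
$\cA(t')$.}
\end{equation}
All outputs are multiples of $1/q$, so it follows that $d=1/q$.

\begin{theorem}\label{exact}
Consider the uniform channel with $q\ge6K\sqrt n$, where $K\ge3$, and put
$j=\lceil\log_2(K-1)\rceil$. If $n\ge3j-2$, or if $K=2^j$ and $n\ge j+2$,
then
\[
D(n,K)=(n-j)d^2.
\]
\end{theorem}
\begin{IEEEproof}
Since $K\le2^j+1<2K$ and $nd^2\le1/(36K^2)$, the lower bound follows from
theorem \ref{finite} by discarding messages. For the upper bound we show
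that, for all $q$ and all $i\ge0$,
\begin{equation}\label{three}
D(n,2^i+2)\le(n-i-1)d^2\qquad\mbox{if } n\ge3i+1.
\end{equation}
The first case of the theorem is (\ref{three}) with $i=j-1$. In the second
case, fix the first $j-2$ interference symbols. Some four messages then
share a partial path, and we apply (\ref{three}) with $i=1$ to the
remaining $n-j+2$ uses.

To prove (\ref{three}), set one message $v$ aside. For $l=0,\ldots,i$, we
find $2^{i-l}+1$ other messages with a common path of length $l$, and a
path of $v$ within squared distance $ld^2$ of it. This is trivial for
$l=0$. Given such messages for $l<i$, let $\bar t(s)$ be the next input
that the majority of them choose under the state $s$. Then $\bar t$ is a
symbol, so some point of $\cA(\bar t)$ is within $d$ of a possible next
output of $v$. At least $2^{i-l-1}+1$ of the messages can produce that
point, which completes the step.

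After $i$ uses, two messages $w,w'$ share a path. Consider each of the
remaining $m=n-i$ uses in turn, and let $t,t',t''$ be the current symbols
of $w,w',v$. If $\dsi(t,t')>0$, take $s$ as in (\ref{boundary}) and
$x=t''(s)$. Continue $w$ and $w'$ by the two points in (\ref{boundary}),
and continue $v$ by $x+s$. The squared distance between $w$ and $w'$ grows
by $d^2$. So does the \emph{sum} of the squared distances from $v$ to $w$
and to $w'$.

If $\dsi(t,t')=0$ at some use, give $w$ and $w'$ the same output there and
finish by the extension rule. Their squared distance is then at most
$(m-1)d^2$. If this never happens, $v$ ends within squared distance
$(i+m/2)d^2$ of $w$ or $w'$. This is less than $md^2$, because $m>2i$.
Squared distances are integer multiples of $d^2$, so (\ref{three})
follows.
\end{IEEEproof}

\subsection{Long Codes}
The exact results above require $d$ to be exponentially small in the
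number of message bits. We now fix the channel and let $n\to\infty$. For
$0<\delta<1$, define
\[
R(\delta)=\limsup_{n\to\infty}\frac1n\log_2
\max\{K:D(n,K)\ge\delta nd^2\}.
\]

For $\theta\in\mathbb R/2\mathbb Z$, let $I(\theta)$ be the \emph{arc}
$\theta+[-\frac12,\frac12)+2\mathbb Z$. Exactly one of $s$ and $s+1$ lies
in it. Hence there is a unique symbol $\tau_\theta$ with
$\cA(\tau_\theta)\subset I(\theta)$.

\begin{lemma}\label{arcs}
Let $\ell\le n$, $z\in\mathbb R^\ell$ and $b>0$. If
$\theta_1,\ldots,\theta_\ell$ are independent and uniform, then
\[
\Pr\Big\{\sum_{i=1}^\ell\mathrm{dist}(z_i,I(\theta_i))^2\le bn\Big\}
\le2^{-\ell+4b^{1/3}n}.
\]
\end{lemma}
\begin{IEEEproof}
Each distance is $0$ with probability $1/2$ and has density $1$ on
$(0,1/2]$. For $\lambda>0$, the mean of $\exp(-\lambda\,\mathrm{dist}^2)$
is therefore at most $\frac12(1+\sqrt{\pi/\lambda})$. By Markov's
inequality, the probability is at most
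$2^{-\ell}\exp(\lambda bn+n\sqrt{\pi/\lambda})$. Take $\lambda=b^{-2/3}$
and use $1+\sqrt\pi<4\ln2$.
\end{IEEEproof}

We combine this lemma with a standard estimate. If $Z$ is a sum of
independent indicators with mean at most $\mu$, where $\mu\ge1$ and
$n\ge2$, then
\begin{equation}\label{tail}
\Pr\{Z>n^2\mu\}\le e^{-n^2\mu}E[e^Z]\le e^{(e-1-n^2)\mu}\le e^{2-n^2}.
\end{equation}
For large $n$, this allows a union bound over the at most $(2Q)^n$ points
$z\in(\cX+\cS)^\ell$.

For a code of length $\ell$ and such a point $z$, let $\Lambda(z,\rho)$ be
the set of messages that have a path $y$ with $\|y-z\|^2\le\rho$. A bound
on $|\Lambda(z,\rho)|$ that holds for all $z$ remains true when the code
is lengthened.

We call the code \emph{$\rho$-paired} if, for every path $y$ of every
message $w$, the list $\Lambda(y,\rho)$ contains at most one message other
than $w$. That message is the \emph{partner} $w^*$, and we put $w^*=w$ if
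there is none. The partner depends on $y$, and the encoder can compute it
because it knows its own path. If paths of two different messages are
within squared distance $\rho$, then each message is the partner of the
other.

\begin{lemma}\label{pairing}
Fix $b>0$, put $\rho=bn$, and let $n$ be large. Suppose that a code has at
most $2^n$ messages and $|\Lambda(z,4\rho)|\le2n^2$ for all $z$. Then it
can be made $\rho$-paired with $m=\lceil360\rho\rceil$ further channel
uses.
\end{lemma}
\begin{IEEEproof}
Take a prime $P$ with $2n^3<P\le4n^3$. Let $F_w$ be the polynomial over
$\mathbb F_P$ of degree less than $n$ whose coefficients are the binary
digits of $w$. For each path $y$ of $w$, choose $\alpha\in\mathbb F_P$
with $F_w(\alpha)\ne F_{w'}(\alpha)$ for all other
$w'\in\Lambda(y,4\rho)$. This is possible since fewer than $2n^3$ values
are excluded. Give $(w,y)$ the label $(\alpha,F_w(\alpha))$. Paths of
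different messages within squared distance $4\rho$ get different labels,
and there are at most $16n^6$ labels.

Assign to each label an independent uniform word in
$\{0,\frac23,\frac43\}^m$. Three such words are pairwise different at a
given position with probability $2/9$. By Hoeffding's inequality and a
union bound, we can fix the words so that this happens at more than $m/5$
positions for every three labels. The encoder sends the symbols
$\tau_\theta$ specified by the word of its label.

Suppose that extended paths $y,y',y''$ of three different messages satisfy
$\|y-y'\|^2\le\rho$ and $\|y-y''\|^2\le\rho$. Their prefixes are pairwise
within squared distance $4\rho$, so their labels are distinct. Every real
number is at distance at least $1/6$ from one of $I(0)$, $I(\frac23)$ and
$I(\frac43)$. Therefore $\max\{|y_i-y_i'|,|y_i-y_i''|\}\ge1/6$ at more
than $m/5$ positions. This gives
$\|y-y'\|^2+\|y-y''\|^2>m/180\ge2\rho$, a contradiction.
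\end{IEEEproof}

A paired code is completed by a \emph{final stage}, in which the encoder
repeats $u_1$ if $w\le w^*$ and $u_2$ otherwise. The squared distance
between mutual partners grows by at least $d^2$ in every use of this
stage.

\begin{theorem}\label{rate}
For every binary channel and every $0<\delta<1$,
\[
1-\delta-7d^{2/3}-360d^2\le R(\delta)\le1-\delta.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is (\ref{singleton}) with $j=\lfloor(1-\delta)n\rfloor+1$.

For the lower bound, let $0<R<1-\delta-7d^{2/3}-360d^2$,
$K=\lfloor2^{Rn}\rfloor$ and $\rho=d^2n$. Give each message
$\lceil(R+7d^{2/3})n\rceil$ symbols $\tau_\theta$, with all the $\theta$
independent and uniform. Apply lemma \ref{arcs} with $b=4d^2$. Since
$4\cdot4^{1/3}<7$, the mean of $|\Lambda(z,4\rho)|$ is at most $1$. By
(\ref{tail}), some choice has $|\Lambda(z,4\rho)|\le n^2$ for all $z$.

Make this code $\rho$-paired by lemma \ref{pairing}. For large $n$, at
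least $\delta n$ uses remain for the final stage. Before that stage, two
paths of different messages either have squared distance more than
$\rho\ge\delta nd^2$ or belong to mutual partners. In the second case they
gain at least $\delta nd^2$ during the stage.
\end{IEEEproof}

On the uniform channel, every pair $\tau_\theta,\tau_{\theta+1}$ is at the
maximum distance. Partners can then move apart while the lists are still
being shortened. This leads to the true order of the gap, as we prove in
appendix \ref{appB}.

\begin{theorem}\label{order}
Fix $0<\delta<1$. For all sufficiently large $q$, the uniform channel
satisfies
\[
\frac{1-\delta}{32q}\le1-\delta-R(\delta)\le\frac{442}{q}.
\]
\end{theorem}

\subsection{Comparison with Memoryless Encoders}
By \cite{FOK} and the Plotkin bound \cite{MS}, memoryless codes have
asymptotic rate at most $\max\{1-2\delta,0\}$. Their rate is zero at
$\delta=1/2$, whereas theorem \ref{rate} gives $R(1/2)>0$ for every binary
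channel with $d\le1/70$. At a fixed rate $0<R<1$, memoryless codes have
$\delta\le(1-R)/2$, while causal codes approach $\delta=1-R$ as $d\to0$.
By lemma \ref{exponent}, the limiting gain at high SNR is at least $3$ dB.
The Hamming bound shows that this limiting gain grows without bound as
$R\to1$.

As a short example, take $K=3$, $n=4$ and any binary channel with
$d\le1/15$. Theorem \ref{finite} gives $D=3d^2$, while $D_0=2d^2$. For
twelve bits in $24$ uses, the extended Golay code is an optimal binary
code, so $D_0=8d^2$. On the uniform channel with $q\ge120400$, theorem
\ref{exact} gives $D=12d^2$.

\section{The $M$-ary Channel}\label{Mary}
We return to memoryless codes and ask how far the alphabet can be reduced
when $M\ge3$. Call $\phi:\cT\to\cT$ a \emph{replacement} if
$\dsi(\phi(t),\phi(r))\ge\dsi(t,r)$ for all $t,r$. Every memoryless code
can be rewritten over a subset of $\cT$ without decreasing any pairwise
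distance if and only if some replacement maps into that subset. For the
necessity, consider the code of length one that lists all of $\cT$. For
$M=2$, the replacement of \cite{FOK} has only two values.

We use the following theorem of Greenwell and Lov\'asz \cite{GL}; see also
\cite{ADFS}. Let $M\ge3$, and let $c:\cT\to\cX$ satisfy $c(t)\ne c(r)$
whenever $t$ and $r$ differ in every coordinate. Then $c(t)=\pi(t(s))$ for
some fixed $s\in\cS$ and some permutation $\pi$ of $\cX$.

\begin{theorem}\label{core}
Let $M\ge3$, $Q\ge1$, $\cX=\{0,Q,\ldots,(M-1)Q\}$ and
$\cS=\{0,1,\ldots,Q-1\}$. Then every replacement is a bijection, and so
uses all $M^Q$ symbols.
\end{theorem}
\begin{IEEEproof}
All intervals in this proof are intervals of integers. Each point of
$[0,MQ-1]$ equals $x+s$ in exactly one way. The sets $\cA(t)$ are the
complete residue systems modulo $Q$ in this interval.

We first show that for outputs $y,y'$ with $y'-y\ge2$, there are $t,r$
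with $y\in\cA(t)$, $y'\in\cA(r)$ and $\dsi(t,r)\ge2$. It is enough to find
sets of outputs $A\ni y$ and $B\ni y'$ at distance at least $2$, each of
which meets every residue class. If $y'\le Q$, take
\[
A=[0,y]\cup[2Q+1,3Q-1],\qquad B=[y',y'+Q-1].
\]
The case $y\ge MQ-1-Q$ follows by reflection. Otherwise
$m=\max\{y+1,Q\}$ satisfies $y<m<y'$ and $Q\le m\le MQ-1-Q$, and we take
$A=[0,m-1]$ and $B=[m+1,MQ-1]$.

Let $\phi$ be a replacement. On this channel, $\dsi(t,r)>0$ exactly when
$t$ and $r$ differ in every coordinate. The theorem of Greenwell and
Lov\'asz thus applies to each coordinate of $\phi$. It gives
$\phi(t)(s)=\pi_s(t(g(s)))$ for permutations $\pi_s$ and a map
$g:\cS\to\cS$. Define $\psi(x+s)=\pi_s^{-1}(x)+g(s)$. Then
$y\in\cA(\phi(t))$ if and only if $\psi(y)\in\cA(t)$.

If $|\psi(y+1)-\psi(y)|\ge2$, the first step yields symbols at distance at
least $2$ whose images are at distance at most $1$. Hence
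$|\psi(y+1)-\psi(y)|\le1$ for all $y$. But $\psi(Q)-\psi(0)$ is a nonzero
multiple of $Q$. So $\psi(0),\ldots,\psi(Q)$ are consecutive integers in
increasing or decreasing order. Since $g(s)\equiv\psi(s)\pmod Q$, the map
$g$ is a bijection, and therefore so is $\phi$.
\end{IEEEproof}

Thus the number of symbols needed in the worst case jumps from $2$ for
$M=2$ to $M^Q$ for every $M\ge3$, even with equally spaced alphabets. This
statement is about preserving all pairwise distances. It does not say that
every symbol is needed to maximize the minimum distance alone.

\section{A More General Channel Model}\label{general}
Consider $Y=f(X,S)+N$ with $\cX=\{0,1\}$ and an arbitrary real function
$f$. Put $\cA(t)=\{f(t(s),s):s\in\cS\}$, and define paths, $\dsi$ and $d$
accordingly. Then
\[
0\le d\le\Delta,\qquad\mbox{where }\Delta=\min_s|f(0,s)-f(1,s)|.
\]
Lemma \ref{exponent}, the extension rule and the bound (\ref{singleton})
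do not use additivity.

Theorem \ref{iff} also carries over: memoryless codes over two symbols
match all causal codes if and only if $d\in\{0,\Delta\}$. If $d=0$, the
extension rule makes all distances zero. If $d=\Delta$, we repeat the
proof of theorem \ref{iff} with the state held at a minimizer. If
$0<d<\Delta$, appendix \ref{appA} applies, since it uses only that $d>0$
and that the two outputs of each state are more than $d$ apart. The
constructions in theorems \ref{finite}--\ref{order} do use additivity.

\section{Conclusion}\label{concl}
For binary input, past interference symbols can improve the distance of a
code exactly when two interference levels are closer together than the two
inputs. When $d$ is small, they raise the optimal tradeoff from that of
binary codes to within $O(d^{2/3})$ of the Singleton line. The guaranteed
gains are large only for small $d$, and we have not optimized the
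constants. The exact value of $R(\delta)$ for a fixed channel remains
open. At $d=1$ it is the classical rate--distance problem for binary
codes.

\appendices
\section{Memory Increases the Minimum Distance When $d<1$}\label{appA}
The code has two phases. The first makes the average distance over the
pairs of messages exceed the Plotkin value. The second uses memory to
spread the excess evenly.

\emph{Auxiliary symbols.} The sets $\cA_1=\cA(u_1)$ and $\cA_2=\cA(u_2)$
are disjoint, and each state has one output in each of them. For
$c\in\cA_1$, consider the set $\{c\}\cup\{y\in\cA_2:|y-c|=d\}$. It does
not contain both outputs of any state, since these are more than $d$
apart. So some symbol $v_c$ has no output in this set. As the alphabets
are finite, there is $\gamma>0$ such that
\begin{equation}\label{shares}
\begin{split}
(y-y_1)^2&\ge d^2\,\mathbf 1[y\in\cA_2]+\gamma\,\mathbf 1[y_1=c],\\
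(y-y_2)^2&\ge d^2\,\mathbf 1[y\in\cA_1],\\
(y_1-y_2)^2&\ge d^2
\end{split}
\end{equation}
for all $c,y_1\in\cA_1$, $y_2\in\cA_2$ and $y\in\cA(v_c)$.

Take an odd $\nu\ge|\cA_1|$ and an integer $a$ with
$a\gamma>(\nu^2-1)/4$. Form $K=2a+\nu=2h+1$ \emph{roles}. Of these, $a$
use $u_1$, another $a$ use $u_2$, and $\nu$ use symbols $v_c$, with every
$c\in\cA_1$ represented.

For each pair of roles covered by (\ref{shares}), divide the right side
into two \emph{shares}. The role that uses $v_c$ gets the term involving
$y$. The role that uses $u_1$ gets the term involving $\gamma$ in the
first line, and $d^2$ in the third line. All other shares are zero. A
share depends only on the output of the role that gets it. Whatever that
output is, the shares of a $u_1$ role total at least $ad^2+\gamma$, and
those of a $v_c$ role total $ad^2$. These guaranteed totals sum to
\begin{equation}\label{excess}
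\Gamma=(a^2+a\nu)d^2+a\gamma>h(h+1)d^2.
\end{equation}
Here we used $h(h+1)=a^2+a\nu+(\nu^2-1)/4$ and $d\le1$. (In section
\ref{general}, first rescale $f$ so that $\Delta=1$.)

\emph{First phase.} Use $K$ messages. In $mK$ channel uses, assign the
roles to the messages by running $m$ times through the $K$ cyclic shifts.
Let $G_w(w')$ be the total share that $w$ gets from its pairing with $w'$.
The encoder of $w$ can compute these numbers from its own path. They are
$O(m)$, uniformly over the paths, and their mean $\bar G_w$ over
$w'\ne w$ is at least $m\Gamma/(2h)$. Paths of $w$ and $w'$ have squared
distance at least $G_w(w')+G_{w'}(w)$ in this phase. Define
\[
\xi_w(w')=\big(\bar G_w-G_w(w')\big)/d^2,\qquad\mbox{so that}\quad
\sum_{w'\ne w}\xi_w(w')=0.
\]

\emph{Second phase.} Let $B=\binom{2h}{h}$ and $\kappa=(2h-1)/(2hB)$. For
each $w$, consider the $B$ vectors $b\in\{\pm1\}^{2h}$, indexed by the
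messages other than $w$, whose entries sum to zero. Allocate a segment of
$2\beta m$ uses to each pair $(w,b)$, where $\beta$ is a fixed integer.

Throughout this segment, a message $w'\ne w$ sends $u_1$ if $b_{w'}=1$ and
$u_2$ otherwise. The message $w$ sends $u_1$ in
$\lfloor\beta m-\kappa\langle\xi_w,b\rangle\rfloor$ uses and $u_2$ in the
rest. This is possible if $\beta$ is large enough, because $\xi_w=O(m)$.
Up to an error of at most $1$, the symbols of $w$ and $w'$ differ in
$\beta m+\kappa b_{w'}\langle\xi_w,b\rangle$ uses of the segment. Since
$\sum_bb_{w'}b_{w''}=-B/(2h-1)$ for $w'\ne w''$, we have
\[
\kappa\sum_bb_{w'}\langle\xi_w,b\rangle=\xi_w(w').
\]

This phase has length $n_2=2\beta mKB$. If every $\xi_w$ were zero, each
use would split the messages into groups of sizes $h$ and $h+1$. By
symmetry, each of the $hK$ pairs would then differ in $n_2(h+1)/K$ uses.
The number of differences between $w$ and $w'$ depends on the vectors
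$\xi$ only through the segments allocated to $w$ and $w'$. It is therefore
at least
\[
n_2(h+1)/K+\xi_w(w')+\xi_{w'}(w)-2B.
\]

Each difference contributes at least $d^2$. Adding the two phases, with
$n=mK+n_2$, we find that every squared distance is at least
\[
\frac{m\Gamma}{h}+\frac{h+1}{K}n_2d^2-2Bd^2
=\frac{h+1}{K}nd^2+\frac mh\big(\Gamma-h(h+1)d^2\big)-2Bd^2.
\]
A position of a binary code separates at most $h(h+1)$ of the $hK$ pairs,
so $D_0(n,K)\le nd^2(h+1)/K$. By (\ref{excess}), our code exceeds this
bound by an amount that grows linearly in $m$. The length $n$ is a fixed
multiple of $m$, and padding to other lengths changes the comparison by
$O(1)$. This completes the proof of theorem \ref{iff}.

\section{The Gap to the Singleton Bound for the Uniform Channel}
\label{appB}
We prove theorem \ref{order}. Throughout, $d=1/q$.

\emph{Converse.} Let $\mathcal Z=\{0,d,\ldots,2-d\}$. For a symbol $t$,
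let $F(t)$ be its outputs under the states $0,d,\ldots,1-d$. These are $q$
of the $2q$ points of $\mathcal Z$. Fix a point
$z(t)\in\mathcal Z\setminus F(t)$ at distance $d$ from $F(t)$.

Draw $z_1,\ldots,z_k$ independently and uniformly from $\mathcal Z$, and
build a path of each message as follows. Let $t$ be its symbol at time
$i$. If $z_i\in F(t)$, continue by $z_i$. If $z_i=z(t)$, continue by an
adjacent point of $F(t)$. Otherwise abandon the message. For
$k\ge32qm$, the probability that a message survives with exactly $m$ steps
of the second kind is
\[
\binom km2^{-(k-m)}(2q)^{-m}\ge2^{-k}\Big(\frac k{qm}\Big)^m\ge2^{5m-k}.
\]
If $K>2^{k-5m}$, then for some $z$ two messages survive in this way. Their
partial paths are within squared distance $4md^2$ of each other, so the
extension rule gives $D(n,K)\le(4m+n-k)d^2$.

Take $m=\lfloor(1-\delta)n/(32q)\rfloor$ and
$k=\lfloor(1-\delta)n\rfloor+4m+1$. For $q\ge1/\delta$ and large $n$, we
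have $32qm\le k\le n$ and $4m+n-k<\delta n$. Hence
$D(n,K)\ge\delta nd^2$ forces $\log_2K\le(1-\delta)n-m+1$. This is the
first inequality of the theorem.

\emph{Construction.} Let $R=1-\delta-442d$, which is positive for large
$q$, and let $K=\lfloor2^{Rn}\rfloor$. Put $a_h=2^hd$ and $\rho_h=a_h^3n$
for $0\le h\le H$, where $H$ is the least index with $a_H^3\ge d^2$. Then
\begin{equation}\label{sums}
\sum_h\rho_h<10d^2n,\qquad\sum_ha_h<4d^{2/3}.
\end{equation}
The code is built in rounds $0,\ldots,H$, and it is $\rho_h$-paired at the
end of round $h$.

In round $0$, give each message $\lceil(R+9d)n\rceil$ symbols
$\tau_\theta$ with independent uniform $\theta$. Since $4\cdot9^{1/3}<9$,
lemma \ref{arcs} and (\ref{tail}) give, for large $n$, a choice with
\begin{equation}\label{lists}
|\Lambda(z,9\rho_h)|\le n^22^{9(a_h-d)n}\le2^{9a_hn}
\qquad\mbox{for all $z$ and $h$.}
\end{equation}
For $h=0$ the middle term is $n^2$. Complete the round by lemma
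\ref{pairing} with $\rho=\rho_0$.

Round $h\ge1$ begins with a \emph{thinning stage} of
$\lceil27a_hn\rceil$ uses. Give every set of one or two messages an
independent uniform vector $\theta$ of this length. A path of $w$ with
partner $w^*$ uses the vector of $\{w,w^*\}$. It sends the symbols
$\tau_{\theta_i}$ if $w\le w^*$, and the symbols $\tau_{\theta_i+1}$
otherwise.

Fix $z=(z',z'')$, where $z''$ is the part in this stage. Suppose that a
path of $w$ is within squared distance $4\rho_h$ of $z$. By the triangle
inequality, both $w$ and $w^*$ belong to $\Lambda(z',9\rho_h)$. Moreover,
the product of the arcs used by the ordered pair $(w,w^*)$ is within
squared distance $4\rho_h$ of $z''$. By lemma \ref{arcs}, a given ordered
pair has this last property with probability at most $2^{-18a_hn}$. By
(\ref{lists}), the list $\Lambda(z',9\rho_h)$ yields at most $2^{18a_hn}$
ordered pairs.

The number of sets $\{w,w'\}$ in this list for which some ordering has the
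property is thus a sum of independent indicators with mean at most $1$. By
(\ref{tail}), we can fix the vectors so that this number is at most $n^2$
for all $z$. Then $|\Lambda(z,4\rho_h)|\le2n^2$, and lemma \ref{pairing}
with $\rho=\rho_h$ completes the round.

By (\ref{sums}), all the rounds together take at most
$(R+9d+108d^{2/3}+3600d^2)n+O(1)$ uses. This is less than $n$ when $q$ and
then $n$ are large. The final stage fills the remaining uses.

\emph{Distance.} Take paths of two different messages. Let $g$ be the last
round at whose end their squared distance exceeds $\rho_g$. If there is no
such round, put $g=-1$ and $a_{-1}=\rho_{-1}=0$. If $g=H$, we are done,
since $\rho_H\ge nd^2$.

Otherwise the messages are mutual partners at the end of each of the
rounds $g+1,\ldots,H$. The symbols $\tau_\theta$ and $\tau_{\theta+1}$
have disjoint outputs, which on this channel are at least $d$ apart. So,
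in addition to $\rho_g$, the paths gain at least $d^2$ in every use of the
thinning stages $g+2,\ldots,H$ and of the final stage. Since
$27\sum_{h=1}^{g+1}a_h\le108a_g$, the number of other uses is at most
$(R+9d+3600d^2+108a_g)n+O(1)$.

With $x=a_g/d\ge0$, the squared distance divided by $nd^2$ is therefore at
least
\[
1-R-9d-3600d^2+d\,(x^3-108x)-O(1/n).
\]
We have $x^3-108x\ge-432$, so this is at least
$\delta+d-3600d^2-O(1/n)$. It exceeds $\delta$ for $q>3600$ and large $n$.
Hence $R(\delta)\ge1-\delta-442/q$.

\end{document}
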